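# Weight Noise Frees Muon from the Input Covariance

Claude

*Autonomous unpublished manuscript*

### (Linear convergence on arbitrarily ill-conditioned data, where no stepsize rule suffices)

## Abstract

The success of Muon is often attributed to insensitivity to ill-conditioned layer inputs. Smoothness-based theories, including the layer-wise theory of Gluon, do not establish this property, and the known condition-free examples rely on dynamics that decouple into scalar recursions. We study the question in the Kronecker-factored model of a layer, with minibatch gradients and an input covariance that may change at every step.

We first show that the property is false for plain Muon without momentum: under every stepsize rule, its worst-case rate is no better than that of gradient descent. We then show that it becomes true when the gradient is evaluated at randomly perturbed weights. For tall layers, and for layers of any shape with suitable batches, the perturbed method converges linearly from any initialization. Its stepsizes and iteration count do not depend on the nonzero eigenvalues of the batch covariances, even logarithmically. The method stores no preconditioner. An antithetic variant attains the rate of block Kaczmarz up to a constant on least squares. We also obtain a rate independent of both depth and data covariance for deep linear networks with all layers trained simultaneously.

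## 1 Introduction

The inputs to a neural network layer are usually far from isotropic, and their covariance enters the curvature of the loss. K-FAC [12] estimates and inverts this covariance. Muon [2] and Scion [3] instead replace the gradient by its polar factor, which solves a linear minimization oracle (LMO) problem over a spectral-norm ball.

Riabinin et al. [1] unified these methods in the layer-wise framework Gluon. They sought a theory that explains their advantage and prescribes their stepsizes. We address the question behind that program: *can orthogonalization do the work of a preconditioner?* The answer turns out to depend on where the gradient is evaluated.

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $Y^\dagger$ for the pseudoinverse. If $G=U\Sigma V^\top$ is a reduced SVD, then $\operatorname{polar}(G)=UV^\top$, with $\operatorname{polar}(0)=0$. The letter $C$ denotes universal constants.

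> **Algorithm 1: Muon with weight noise**
>
> **Input:** layers $X_i^0\in\mathbb R^{m_i\times n_i}$ for $i=1,\dots,p$, radii $t_i^k$, noise levels $\nu_i^k$.
>
> For $k=0,1,\dots$:
> 1. Receive a minibatch loss $f_k$.
> 2. Draw matrices $Z_i^k$ with independent $N(0,1/m_i)$ entries.
> 3. Compute $G_i^k=\nabla_i f_k(X_1^k+\nu_1^kZ_1^k,\dots,X_p^k+\nu_p^kZ_p^k)$.
> 4. Set $X_i^{k+1}=X_i^k-t_i^k\operatorname{polar}(G_i^k)$ for every layer.

This is stochastic Gluon with spectral norms and zero momentum, combined with randomized smoothing [15]. It uses one gradient per step and keeps no state besides the weights.

## 2 Theory vs. intuition for Muon

### 2.1 What existing analyses show

The bounds of [1] are governed by layer-wise smoothness constants. Bounds of this type can be optimal over smooth function classes [4], and they separate Muon from SGD by factors polynomial in the width [5]. Davis and Drusvyatskiy [6] identify conditions for a one-step advantage. These results do not remove the input condition number from the cost of locating a minimizer.

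The closest result is due to Ma et al. [7]. They prove condition-free linear convergence, with exact gradients, for symmetric matrix factorization and for a quadratic arising in in-context learning. Their analysis reduces the dynamics to scalar sequences, and they leave broader initializations open. Experiments on other quadratics give a mixed picture [8, 9]. Du and Su [10] modify Muon by multiplying the gradient by the inverse input covariance explicitly.

Noise has been studied in other roles. Gonon et al. [8] show that errors in the polar factor break lattice confinement on isotropic quadratics. Xie [11] shows that, under a Gaussian model of dominant gradient noise, the mean Muon update is a scaled gradient step. The idea of probing curvature with random weight perturbations underlies equilibrated SGD [13] and PSGD [14]. Those methods accumulate a preconditioner, whereas here a single orthogonalization suffices.

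### 2.2 A model with arbitrary input conditioning

Fix a layer $X\in\mathbb R^{m\times n}$ with $m\ge4$, and drop its index. Let $\mathcal F_k$ be the history before step $k$.

**Assumption 1 (Kronecker-factored stream).** The minibatch gradients have the form
$$\nabla f_k(X)=A\,(X-X^\star+N_k)\,B_k ,$$
where:

1. $A\succ0$ is fixed and has condition number at most $\kappa$.
2. $B_k\succeq0$ has rank at most $m/2$. The orthogonal projector $\Pi_k$ onto its range satisfies $\mathbb E[\Pi_k\mid\mathcal F_k]\succeq\rho I$ for some $\rho\in(0,1]$.
3. $\mathbb E[\|N_k\|^2\mid\mathcal F_k]\le\zeta^2$.
4. The perturbation $Z^k$ is independent of $(\mathcal F_k,B_k,N_k)$.

The curvature is two-sided, with output factor $A$ and input factor $B_k$. The algorithm knows neither. Nothing is assumed about the nonzero eigenvalues of $B_k$. It may also depend on all earlier iterates, as it does when lower layers are being trained.

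## 3 Contributions

⋄ **Convergence independent of the input spectrum.** Algorithm 1 with geometric decay converges linearly under Assumption 1 (Theorem 1). For very tall layers, the result extends to a class of nonconvex and nonsmooth losses.

⋄ **The rate of an exact projection method.** Averaging two updates with opposite perturbations gives a rate with no dimension factor, using constant stepsizes (Theorem 2).

⋄ **Coupled layers.** Algorithm 1 trains deep linear networks in a number of steps independent of depth and data covariance (Theorem 3).

⋄ **Stepsizes cannot replace the noise.** Without perturbations, even radii chosen with knowledge of the solution need a number of steps proportional to the condition number (Theorem 4).

**Table 1.** Steps needed to reduce the distance to $X^\star$ by a factor $\varepsilon$. Here $A=I$, $m\ge2n$, $\zeta=0$, each $B_k$ has condition number $\chi\ge2$, and the failure probability is constant.

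| Method | Result | Steps |
|---|---|---|
| Gradient or momentum methods, with or without weight noise | Section 4.4 | $\Omega(\min\{n,\sqrt\chi\log\frac1\varepsilon\})$ |
| Muon without noise, any radii (including those of [1]) | **New:** Theorem 4 | $\Omega(\chi\log\frac1\varepsilon)$ |
| Algorithm 1 | **New:** Theorem 1 | $\operatorname{polylog}(m\log\frac1\varepsilon)\cdot\log\frac1\varepsilon$ |
| Antithetic variant | **New:** Theorem 2 | $O(\log\frac1\varepsilon)$ |

## 4 Main theory and results

To see the mechanism, take $A=I$, $N_k=0$ and $B_k\succ0$. Put $D=(X-X^\star)/\nu$. The perturbed gradient is $\nu(Z+D)B_k$. If $Z+D$ had orthonormal columns, this product would already be a polar decomposition. The LMO would discard $B_k$ and return $Z+D$, whose mean is the scaled Newton direction.

The columns are not orthonormal, and their deviation is multiplied by an arbitrarily ill-conditioned matrix. Lemmas 2 and 4 show that the mean update nevertheless contracts the error, uniformly in $B_k$.

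### 4.1 Examples satisfying our assumption

Suppose the layer receives a batch $H_k\in\mathbb R^{n\times b}$ and
$$f_k(X)=\tfrac12\|A^{1/2}(XH_k-X^\star H_k-\Xi_k)\|_F^2 ,$$
where $\Xi_k$ is label noise. Then $B_k=H_kH_k^\top$ and $N_k=-\Xi_kH_k^\dagger$. Thus $\zeta$ measures the error that label noise causes in exact least squares on one batch.

⋄ **Tall layers, arbitrary data.** If $m\ge2n$ and every batch spans $\mathbb R^n$, then $\rho=1$. For example, take $b=n$ independent samples from any distribution with a density. No moments are required.

⋄ **Square and wide layers.** Take independent Gaussian inputs with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Let $b$ be even, with $8\le b<n$ and $b\le m/2$. Lemma 3 gives
$$\frac1\rho\le1+\frac{4}{b\lambda_n}\sum_{i>b/2}\lambda_i .$$
For a square layer with $b=n/2$ and $\lambda_i=i^{-\beta}$, this is at most $1+8\cdot4^\beta$, although the condition number is $n^\beta$.

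### 4.2 Convergence results

**Theorem 1.** *Let $R\ge\|X^0-X^\star\|$, $0<\varepsilon\le R$ and $\delta\in(0,1)$. Put*
$$\Gamma=\frac\kappa\rho\log\frac{m\log(eR/\varepsilon)}{\delta}.$$
*Run Algorithm 1 with $\nu^k=\nu^0(1-\alpha)^k$ and $t^k=\gamma\nu^k$. The parameters $\alpha,\gamma,\nu^0$ are given in (7) and depend only on $m,\kappa,\rho,R,\varepsilon,\delta$.*

*(a) Suppose Assumption 1 holds with $\zeta\le\varepsilon/(C\Gamma^9)$. Then $\|X^K-X^\star\|\le\varepsilon$ with probability at least $1-\delta$, for a deterministic*
$$K\le C\,\Gamma^{34}\log(eR/\varepsilon).$$

*(b) If $N_k=0$, $B_k\succ0$ and $m\ge C\Gamma^{36}n$, the same conclusion holds even when $B_k$ depends arbitrarily on $Z^k$.*

**Convergence rate.** The guarantee concerns the parameters, so directions of arbitrarily small input variance are learned to the same accuracy as the leading ones. For noiseless tall regression with bounded $\kappa$, the sample count is $n$ times logarithmic factors, for every input density. At least $n$ samples are necessary.

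Some polynomial dependence on $\kappa$ is unavoidable. The case $n=1$ contains all strongly convex quadratics, which require $\Omega(\sqrt\kappa)$ gradients in high dimension, even for randomized methods [23].

**Other losses.** Part (b) covers
$$f_k(X)=\sum_j\varphi_j\big(|A^{1/2}(X-X^\star)h_j|^2\big)$$
whenever the nonzero inputs $h_j$ span $\mathbb R^n$ and $\varphi_j'>0$ on $(0,\infty)$. Indeed, the gradient has the required form with $B_k=2\sum_j\varphi_j'h_jh_j^\top$. No convexity or smoothness bound is needed.

The exponents in Theorem 1 are not optimized. A second gradient evaluation cancels the leading fluctuation and gives a much sharper bound. Consider
$$X^{k+1}=X^k-\frac t2\Big[\operatorname{polar}\nabla f_k(X^k+\nu Z^k)+\operatorname{polar}\nabla f_k(X^k-\nu Z^k)\Big].\tag{1}$$

**Theorem 2.** *Let Assumption 1 hold with $\zeta=0$, and let $R\ge\|X^0-X^\star\|_F$. Take any constant $\nu\ge R\cdot\operatorname{poly}(m,\kappa,1/\rho,1/\delta)$, and set $t=\nu/(C\kappa^4)$. With probability at least $1-\delta$, iteration (1) satisfies*
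$$\|X^k-X^\star\|_F^2\le\frac{R^2}{\delta}\Big(1-\frac{\rho}{C\kappa^6}\Big)^k\qquad\text{for all }k\ge0.$$

Block Kaczmarz solves each batch exactly and contracts the mean squared error by $1-\rho$ [16]. For $A=I$, iteration (1) therefore matches its iteration bound up to a universal constant, while seeing only gradients.

### 4.3 Deep linear networks

Let $p\ge2$ and $m\ge\max\{2n,4\}$. Consider a network with $n$ inputs, $m$ outputs, hidden width $2m$, and loss
$$f_k=\tfrac12\|(X_p\cdots X_1-X^\star)H_k\|_F^2 .$$
The batches $H_k$ have rank $n$ and are chosen before the noise at step $k$. They are otherwise arbitrary.

**Theorem 3.** *Let $R\ge\|X^\star\|$. Take $\Gamma,t^k,\nu^k,K$ from Theorem 1 with $\kappa=\rho=1$, and let $s^p=C\Gamma^{33}R$. Initialize so that each $X_i^0/s$ has orthonormal rows or columns and $X_p^0\cdots X_1^0=0$. Run Algorithm 1 with*
$$t_i^k=\frac{t^k}{p\,s^{p-1}}\ \ \text{for all }i,\qquad \nu_1^k=\frac{\sqrt2\,\nu^k}{s^{p-1}},\qquad \nu_i^k=0\ \ \text{for }i>1 .$$
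*Then $\|X_p^K\cdots X_1^K-X^\star\|\le\varepsilon$ with probability at least $1-\delta$.*

In the corresponding theorem for gradient descent from orthogonal initialization [18], both the width and the iteration count grow polynomially with the condition number of the data. Here neither depends on it. As in [18], the weights stay close to their initial values.

### 4.4 Both ingredients are necessary

**Theorem 4.** *Let $n=2$, $A=I$, $N_k=0$ and $\chi>1$. Let $\sigma_1\ge\sigma_2$ be the singular values of $X^0-X^\star$. One can choose $B_k\succ0$, with condition number $\chi$, as a function of $X^k$ so that Algorithm 1 with $\nu^k=0$ and arbitrary radii satisfies*
$$\|X^k-X^\star\|\ge\Big(\frac{\chi-1}{\chi+1}\Big)^k(\sigma_1-\sigma_2).$$

These streams satisfy Assumption 1 with $\kappa=\rho=1$. The advantage of adding noise is therefore unbounded as $\chi\to\infty$.

Noise alone is not enough either. Let $A=I$ and $B_k=B$, and consider a gradient or momentum method with prescribed scalar coefficients. Centered perturbations do not change its mean error. That error is $(X^0-X^\star)q(B)$, for a polynomial $q$ of degree at most $k$ with $q(0)=1$. The classical Chebyshev lower bound $\big((\sqrt\chi-1)/(\sqrt\chi+1)\big)^k$ thus applies to the expected error for $k<n$.

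## 5 Conclusion and future work

In the Kronecker-factored stream model, orthogonalization and weight noise together remove the input spectrum from the convergence rate. Neither does so alone.

These results do not fully explain Muon in LLM training:

- They concern an added perturbation, zero momentum, and an output factor shared by the samples in a batch, up to scalars.
- They use exact polar factors. Newton–Schulz iteration needs a number of matrix products logarithmic in the condition number of the gradient.
- Square layers with batches larger than $m/2$ are not covered.
- The constants in Theorem 1 are too large to guide tuning, and we report no experiments.
- Theorem 4 uses batches that depend on the iterates. It says nothing about a fixed covariance or independent batches.

Handling momentum and sample-dependent output curvature are the main next steps.

## A Auxiliary lemmas

Put $\ell=\lceil\log_2(2m)\rceil$. Polar factors are invariant under positive scaling, so we normalize $I\preceq A\preceq\kappa I$. Besides standard Gaussian norm estimates, we use two published facts.

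**Fact 1** [21, Proposition A.3]. If $Z\in\mathbb R^{m\times r}$ has independent $N(0,1/m)$ entries, $2\le r\le m$ and $d=m-r+1$, then $\mathbb P(\|Z^\dagger\|\ge u)\le(em/(du))^d$.

Take $r=\lfloor m/2\rfloor$, and note that deleting columns cannot increase $\|Z^\dagger\|$. For $m\ge4$, every $r\le m/2$ and $u\ge2e$, the tail is then at most $(2e/u)^3$. Every fixed moment of $\|Z\|$ is universally bounded, so Hölder's inequality gives
$$\mathbb E\|Z^\dagger\|^{5/2}\le C,\qquad \mathbb E\big[(1+\|Z\|)^2\|Z^\dagger\|^2\big]\le C.\tag{2}$$

**Fact 2** [22, Proposition 4.3; due to Ricard and Xu]. Let $q\ge2$ and $\|Y\|_{L_q}=(\mathbb E\|Y\|_{S_q}^q)^{1/q}$, where $S_q$ is the Schatten norm. If $\mathbb E[W\mid Y]=0$, then
$$\|Y+W\|_{L_q}^2\le\|Y\|_{L_q}^2+(q-1)\|W\|_{L_q}^2.$$

The first lemma is classical in substance [20].

**Lemma 1.** *Let $P\succ0$ be $r\times r$ with $r\le m$. If $\Omega P+P\Omega=SP-PS^\top$, then $\|\Omega\|\le2\ell\|S\|$ and $\|\Omega\|_F\le2\|S\|_F$.*

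*Proof.* In an eigenbasis of $P$, we have $\Omega=M\circ S-(M\circ S)^\top$ with $M_{ij}=p_j/(p_i+p_j)$. This gives the Frobenius bound.

Let $\xi>0$ be random with $\mathbb P(\xi>u)=1/(1+u)$. Then $M$ is the mean of the mask $\mathbf 1\{p_i<\xi p_j\}$. Fix $\xi$, rank the numbers $p_i$ and $\xi p_j$ together, and write the ranks with $\ell$ binary digits. Split the mask according to the first digit at which the two ranks differ.

Each of the $\ell$ pieces is a union of rectangles with disjoint row sets and disjoint column sets. Masking by such a piece does not increase the spectral norm. Hence $\|M\circ S\|\le\ell\|S\|$. ∎

Lipschitz estimates independent of $B$ go back to Li [19]. We also need second-order control in the spectral norm.

**Lemma 2.** *Let $B\succ0$ be $r\times r$ with $r\le m$, and put $F(Y)=\operatorname{polar}(YB)$. Let $Y$ have full column rank, with polar decomposition $YB=UP$. For any $H$, put $w=\|Y^\dagger\|\|H\|$. Then:*

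1. $\|F'(Y)[H]\|\le3\ell w$ *and* $\|F'(Y)[H]\|_F\le3\|Y^\dagger\|\|H\|_F$.
2. $\|F(Y+H)-F(Y)\|\le6\ell w$.
3. $\|F(Y+H)-F(Y)-F'(Y)[H]\|\le138\ell^3w^2$.
4. $\langle F'(Y)[H],HB\rangle\ge\operatorname{tr}\big(P^{-1}(HB)^\top(I-UU^\top)HB\big)$.
5. *If $Y^\top Y=I$, then $F(Y)=Y$ and $\|F'(Y)[H]-H\|\le3\ell\|Y^\top H\|$.*

*Proof.* Write $Y=UT$ with $T=PB^{-1}$, so that $\|T^{-1}\|=\|Y^\dagger\|$. Dots denote derivatives along $Y+uH$. Set
$$W=HT^{-1},\qquad\Phi=U^\top W,\qquad\Omega=U^\top\dot U,\qquad\Psi=\Phi-\Omega .$$
Then $\|W\|\le w$ and $\Omega$ is skew. Differentiating the polar decomposition gives $WP=\dot UP+U\dot P$. Therefore
$$\dot P=\Psi P,\qquad \dot U=(I-UU^\top)W+U\Omega=W-U\Psi.\tag{3}$$

Symmetry of $\dot P$ says that $\Omega P+P\Omega=\Phi P-P\Phi^\top$. Lemma 1 yields $\|\Omega\|\le2\ell\|\Phi\|$ and $\|\Psi\|\le3\ell\|\Phi\|$, and it proves item 1. If $Y^\top Y=I$, then $U=Y$ and $T=I$, which proves item 5.

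For item 4, use (3), the identity $HB=WP$, and
$$\operatorname{tr}(\Omega^\top\Phi P)=\operatorname{tr}\big(\Omega^\top(\Omega P+\dot P)\big)=\operatorname{tr}(\Omega^\top\Omega P)\ge0.$$

A second differentiation gives $\ddot UP+2\dot U\Psi P+U\ddot P=0$. Thus $\|(I-UU^\top)\ddot U\|\le18\ell^2w^2$. Write $U^\top\ddot U=-\dot U^\top\dot U+\Omega_2$, where $\Omega_2$ is skew. Then
$$\ddot P=(S-\Omega_2)P,\qquad S=\dot U^\top\dot U-2\Omega\Psi,\qquad\|S\|\le21\ell^2w^2 .$$
Symmetry of $\ddot P$ and Lemma 1 give $\|\Omega_2\|\le42\ell^3w^2$. Hence $\|\ddot U\|\le69\ell^3w^2$.

If $w\le1/2$, the norm of the pseudoinverse at most doubles along the segment from $Y$ to $Y+H$. Integration then proves items 2 and 3. If $w>1/2$, both follow from item 1 and $\|F\|\le1$. ∎

Applying item 2 to a reduced SVD gives the following consequence. If $G$ has rank at most $m$, $V$ has orthonormal columns, and $V'$ has the same shape as $V$, then
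$$\|\operatorname{polar}(V'G)-V\operatorname{polar}(G)\|\le6\ell\|V'-V\|.\tag{4}$$
The transposed statement holds for multiplication on the right.

Estimates of the next type are developed in [17].

**Lemma 3.** *The Gaussian batches of Section 4.1 satisfy the stated bound on $\rho$.*

*Proof.* In the covariance eigenbasis, the rows of the batch are $\sqrt{\lambda_i}\,g_i^\top$, with independent standard Gaussian $g_i\in\mathbb R^b$. Sign symmetry makes $\mathbb E\Pi$ diagonal. The Sherman–Morrison formula gives
$$\Pi_{jj}=\frac1{1+1/(\lambda_jv)},\qquad v=g_j^\top M^{-1}g_j,\qquad M=\sum_{i\ne j}\lambda_ig_ig_i^\top .$$
Let $u$ be the projection of $g_j$ orthogonal to $\{g_i:i\le b/2,\ i\ne j\}$. It is standard Gaussian in dimension at least $b/2$. Cauchy–Schwarz gives $1/v\le u^\top Mu/|u|^4$. Therefore
$$\mathbb E[1/v]\le\mathbb E|u|^{-2}\sum_{i>b/2}\lambda_i\le\frac4b\sum_{i>b/2}\lambda_i .$$
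Jensen's inequality finishes the proof. ∎

## B Proof of Theorem 1

### B.1 The mean update

Fix $\theta\in(0,1]$. Obtain $\tilde A$ by rounding the eigenvalues of $A$ down to powers of $1+\theta$. Then $I\preceq\tilde A\preceq\kappa I$ and $\|A-\tilde A\|\le\kappa\theta$.

Let $L_1,L_2,\dots$ be the spectral projectors of $\tilde A$. There are at most $J:=2\kappa/\theta$ of them. Put $\Lambda=C_0\kappa^2\ell^3$, where $C_0$ is a sufficiently large universal constant.

**Lemma 4.** *Let $B\succeq0$ have rank $r\le m/2$ and range projector $\Pi$. There are symmetric matrices $S_h$ with $\Pi/(2\kappa^2)\preceq S_h\preceq\Lambda\Pi$ such that the map $\mathcal TD=\sum_hL_hDS_h$ satisfies, for every $D$,*
$$\|\mathcal TD\|\le\Lambda\|D\|,\qquad\big\|\mathbb E\operatorname{polar}\big(A(Z+D)B\big)-\mathcal TD\big\|\le\Lambda(\theta+\|D\|)^2.\tag{5}$$

*Proof.* The case $r=0$ is trivial. Otherwise, restrict to the range of $B$ and use the rotation invariance of $Z$. We may then assume that $n=r$, $B=\operatorname{diag}(b_j)\succ0$ and $\tilde A=\operatorname{diag}(a_i)$. Put
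$$Y=\tilde AZ,\qquad \mathcal TD=\mathbb E\,F'(Y)[\tilde AD].$$
Since $\|Y^\dagger\|\le\|Z^\dagger\|$, Lemma 2 and (2) give the first bound in (5).

*Linearization.* Write $A(Z+D)=Y+H$, where
$$H=\tilde AD+(A-\tilde A)Z+(A-\tilde A)D,\qquad\|H\|\le\kappa(\theta+\|D\|)(1+\|Z\|).$$
Both $F(Y)$ and $F'(Y)[(A-\tilde A)Z]$ are odd in $Z$, so they have mean zero. The last summand of $H$ contributes at most $C\ell\kappa\theta\|D\|$. By Lemma 2 and (2), the expected Taylor remainder is at most $C\ell^3\kappa^2(\theta+\|D\|)^2$. This proves the second bound in (5).

*Structure.* The map $\mathcal T$ commutes with sign changes of rows and of columns. Matrix units are joint eigenvectors of these operations with distinct characters. Hence
$$\mathcal T(e_ie_j^\top)=c_{ij}e_ie_j^\top .$$
The map also commutes with row permutations that preserve $\tilde A$, so $c_{ij}$ depends on $i$ only through $a_i$. This gives the stated form, with diagonal $S_h$ and $c_{ij}\le\Lambda$.

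*Positivity.* Item 4 of Lemma 2, with $H=a_ie_ie_j^\top$, gives
$$c_{ij}\ge a_ib_j\,\mathbb E\big[(P^{-1})_{jj}(I-UU^\top)_{ii}\big].$$
The two factors satisfy
$$(P^{-1})_{jj}\ge\frac1{P_{jj}}\ge\frac1{|Pe_j|}\ge\frac1{\kappa b_j|Ze_j|},$$
$$(I-UU^\top)_{ii}=\min_x|e_i-\tilde AZx|^2\ge a_i^{-2}\operatorname{dist}(e_i,\operatorname{range}Z)^2 .$$
The range of $Z$ is uniformly distributed and independent of $Z^\top Z$. The squared distance has mean $1-r/m\ge1/2$, and $\mathbb E|Ze_j|^{-1}\ge1$. Therefore
$$c_{ij}\ge\frac1{2\kappa a_i}\ge\frac1{2\kappa^2}.\tag{6}$$
∎

### B.2 Tracking the noise level

For a sufficiently large universal $C_1$, set
$$\begin{gathered}
\mu=\frac\rho{2\kappa^2},\qquad\theta=\frac{\mu^2}{10^5\kappa\Lambda^2},\qquad q=C_1\Gamma,\\
\gamma=\frac{\mu\theta^2}{3500\,qJ},\qquad\alpha=\frac{\gamma\mu}4,\qquad\nu^0=\frac{8\sqrt J\,R}\theta .
\end{gathered}\tag{7}$$
Let $K$ be the first index with $\theta\nu^K\le\varepsilon$.

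We have $1/\theta\le C\Gamma^9$, $J\le C\Gamma^{10}$ and $1/\alpha\le Cq\Gamma^{32}$. Hence $K\le Cq\Gamma^{33}\log(eR/\varepsilon)$. For large $C_1$, it follows that
$$q\ge\max\{2,\ \log m,\ \log(KJ/\delta)\}.$$
Also, $\gamma\Lambda\le1$, and $\beta:=11\Lambda\theta^2$ satisfies $\beta\le\mu\theta/(15\sqrt J)$.

**Lemma 5.** *Let $E_k$ be adapted $m\times n$ matrices with $\|E_0\|\le R$ and $E_{k+1}=E_k-t^kO_k$, where $\|O_k\|\le2$. Put $D_k=E_k/\nu^k$, and let $\mathcal E_k$ be the event that $\|D_j\|\le\theta$ for all $j\le k$. Suppose that for $k<K$, on $\mathcal E_k$,*
$$\Big\|\mathbb E[O_k\mid\mathcal F_k]-\sum_hL_hD_kS_{k,h}\Big\|\le\beta,\tag{8}$$
*where the $S_{k,h}$ are symmetric, $\mathcal F_k$-measurable, and satisfy $\mu I\preceq S_{k,h}\preceq\Lambda I$. Then $\|E_K\|\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Fix $h$. Define
$$u_k=\|\mathbf 1_{\mathcal E_{k-1}}L_hD_k\|_{L_q},\qquad \bar u=\frac\theta{e\sqrt J},$$
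where $\mathcal E_{-1}$ is the sure event. Since $q\ge\log m$, we have $\|\cdot\|_{S_q}\le e\|\cdot\|$. Thus $u_0\le\bar u$, and $\mathcal E_0$ holds.

The recursion reads $(1-\alpha)D_{k+1}=D_k-\gamma O_k$. Multiply it by $\mathbf 1_{\mathcal E_k}L_h$, and split $O_k$ into its conditional mean and a centered part of norm at most $4$. Fact 2, (8) and $\|I-\gamma S_{k,h}\|\le1-\gamma\mu$ give
$$\begin{aligned}
(1-\alpha)^2u_{k+1}^2&\le\big((1-\gamma\mu)u_k+e\gamma\beta\big)^2+16e^2q\gamma^2\\
&\le(1-\gamma\mu)u_k^2+\gamma\mu e^2\Big(\frac{\beta^2}{\mu^2}+\frac{16q\gamma}\mu\Big)\\
&\le(1-\gamma\mu)u_k^2+\tfrac12\gamma\mu\,\bar u^2 .
\end{aligned}$$
The second line uses convexity of the square, and the third uses (7). Since $(1-\alpha)^2\ge1-\gamma\mu/2$, induction gives $u_k\le\bar u$ for $k\le K$.

Markov's inequality now yields
$$\mathbb P\big(\mathcal E_{k-1},\ \|L_hD_k\|>\theta/\sqrt J\big)\le e^{-q}.$$
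Because $\|D\|^2\le\sum_h\|L_hD\|^2$, a union bound gives $\mathbb P(\mathcal E_K^c)\le KJe^{-q}\le\delta$. On $\mathcal E_K$, we have $\|E_K\|\le\theta\nu^K\le\varepsilon$. ∎

### B.3 Completing the proof

We verify (8) for $E_k=X^k-X^\star$ and $O_k=\operatorname{polar}(G^k)$.

**Part (a).** The hypothesis gives $\zeta\le\theta\varepsilon$. Hence, for $k<K$,
$$\mathbb E[\|N_k\|^2\mid\mathcal F_k]\le\theta^4(\nu^k)^2.\tag{9}$$
Condition on $(\mathcal F_k,B_k,N_k)$ and apply Lemma 4 to $D_k+N_k/\nu^k$. Then average given $\mathcal F_k$.

The averaged matrices $S_{k,h}$ lie between $\mu I$ and $\Lambda I$. On $\mathcal E_k$, the expected linearization error is at most $\Lambda(2\theta+\theta^2)^2\le9\Lambda\theta^2$. The term $\mathcal T(N_k/\nu^k)$ contributes at most $\Lambda\theta^2$. Thus the left side of (8) is at most $10\Lambda\theta^2$.

This argument needs (9) only on $\mathcal E_k$. It also leaves room for an additional error in $O_k$ whose norm has conditional mean at most $\theta^2$. We use both observations in Appendix C.2.

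**Part (b).** The hypothesis gives $n/m\le\theta^4$. Let
$$a^2=\frac{\operatorname{tr}A^2}{m},\qquad Y=\frac{AZ}a,\qquad V=\operatorname{polar}(Y),\qquad\tau=\kappa^2\sqrt{n/m}\le\kappa^2\theta^2 .$$
The matrix $Y^\top Y-I$ is a sum of independent terms $w_i(g_ig_i^\top-I)$, with standard Gaussian $g_i$ and $0\le w_i\le\kappa^2/m$. The second moment of its norm is convex in the weights. It does not decrease when an independent centered term is added. It is therefore largest when all weights equal $\kappa^2/m$, and the Gaussian covariance estimate gives
$$\mathbb E\|Y-V\|^2\le\mathbb E\|Y^\top Y-I\|^2\le C\tau^2 .$$

Fix $D$ with $\|D\|\le\theta$, and put $H=A(Z+D)/a-V$. Then $\mathbb E\|H\|^2\le C\kappa^2\theta^2$. For any fixed $m\times n$ matrix $M$, we have $\mathbb E\|Z^\top M\|\le2\sqrt{n/m}\,\|M\|$. Taking $M=A^2D$ gives $\mathbb E\|V^\top H\|\le C\tau$.

Items 3 and 5 of Lemma 2 show that, simultaneously for all $B\succ0$,
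$$\|\operatorname{polar}(A(Z+D)B)-A(Z+D)/a\|\le3\ell\|V^\top H\|+138\ell^3\|H\|^2 .$$
However $B_k$ is chosen, the mean update is thus within $C\ell^3\kappa^2\theta^2$ of $AD_k/a$. Replacing $A$ by $\tilde A$ costs at most $\kappa\theta^2$. So (8) holds with scalar matrices $S_{k,h}$ between $I/\kappa$ and $\kappa I$. ∎

## C Remaining proofs

### C.1 Proof of Theorem 2

Put $E=X^k-X^\star$. Condition on the history and on $B_k$, and evaluate $F$ on the range of $B_k$. Since $F$ is odd, (1) reads $E^+=E-\eta V$, where $\eta=t/\nu$ and
$$V=\frac\nu2\big[F(AZ+AE/\nu)-F(AZ-AE/\nu)\big].$$
Let $V_\infty=F'(AZ)[AE]$. The sign-symmetry and positivity steps of Lemma 4 apply with $A$ in place of $\tilde A$. Together with Lemma 2 and (2), they give
$$\mathbb E_Z\langle E,V_\infty\rangle\ge\frac{\|E\Pi_k\|_F^2}{2\kappa^2},\qquad\mathbb E_Z\|V_\infty\|_F^2\le C_2\kappa^2\|E\Pi_k\|_F^2 ,$$
for a universal $C_2\ge1$. Take $\eta=1/(2C_2\kappa^4)$ and $\omega=\eta\rho/(2\kappa^2)$. Averaging over $B_k$ yields
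$$\mathbb E\big[\|E-\eta V_\infty\|_F^2\mid\mathcal F_k\big]\le(1-\omega)\|E\|_F^2 .$$

With $w=\kappa\|Z^\dagger\|\|E\|/\nu$, Lemma 2 gives
$$\|V-V_\infty\|\le\nu\min\{9\ell w,\ 138\ell^3w^2\}\le138\ell^3\nu w^{5/4}.$$
By (2),
$$\big(\mathbb E_Z\|V-V_\infty\|_F^2\big)^{1/2}\le C\sqrt m\,\ell^3\kappa^{5/4}(\|E\|/\nu)^{1/4}\|E\| .$$
Suppose $\nu\ge Cm^2\ell^{12}\kappa^5\omega^{-4}R/\sqrt\delta$. Then the right side is at most $\omega\|E\|_F/4$ whenever $\|E\|_F\le R/\sqrt\delta$. In that region, Minkowski's inequality gives
$$\mathbb E[\|E^+\|_F^2\mid\mathcal F_k]\le(1-\omega/4)\|E\|_F^2 .$$

Consequently $(1-\omega/4)^{-k}\|X^k-X^\star\|_F^2$, stopped when it first exceeds $R^2/\delta$, is a nonnegative supermartingale. Ville's inequality proves the theorem. ∎

### C.2 Proof of Theorem 3

Divide every layer by $s$, and divide $X^\star,R,\varepsilon,t^k,\nu^k$ by $s^p$. We may then assume that $s=1$ and $\nu^0\le\theta^2/(C\ell)$, with $C$ as large as needed.

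Since $\mu=1/2$, we have $\sum_kt^k\le\gamma\nu^0/\alpha=8\nu^0$. Each layer therefore moves by at most $8\nu^0/p$ in total. Every product of consecutive layers, even taken from different iterations, stays within
$$e^{8\nu^0}-1\le\tau:=16\nu^0$$
of its initial value.

Write $A_i=X_p\cdots X_{i+1}$ and $Q_i=X_{i-1}\cdots X_1$, with empty products equal to the identity. Initially, $A_i^0$ has orthonormal rows and $Q_i^0$ has orthonormal columns. Put $E_k=X_p^k\cdots X_1^k-X^\star$ and $B_k=H_kH_k^\top$. The layer gradients are
$$G_i^k=(A_i^k)^\top G\,\tilde Q_i^\top,\qquad G=(E_k+\sqrt2\,\nu^kA_1^kZ_1^k)B_k .$$
Here $\tilde Q_i$ is $Q_i^k$ evaluated at the perturbed weights. It is within $\tau'=\tau+3\nu^0\|Z_1^k\|$ of $Q_i^0$. Applying (4) on both sides gives
$$\|\operatorname{polar}(G_i^k)-(A_i^0)^\top\operatorname{polar}(G)(Q_i^0)^\top\|\le12\ell\tau' .$$

Telescoping the product shows that $E_{k+1}=E_k-t^kO_k$, where
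$$O_k=\frac1p\sum_{i=1}^pA_i^{k+1}\operatorname{polar}(G_i^k)\,Q_i^k .$$
Thus $\|O_k\|\le(1+\tau)^2\le2$ and $\|O_k-\operatorname{polar}(G)\|\le3\tau+12\ell\tau'$.

Next write $A_1^k=SV$, where $V$ has orthonormal rows, $S\succ0$ and $\|S-I\|\le\tau$. Given the history and the batch, $\tilde Z=\sqrt2\,VZ_1^k$ has independent $N(0,1/m)$ entries. Moreover,
$$G=S(E_k+N_k+\nu^k\tilde Z)B_k,\qquad N_k=(S^{-1}-I)E_k .$$
On $\mathcal E_k$, we have $\|N_k\|\le2\tau\theta\nu^k\le\theta^2\nu^k$, so (9) holds. By (4), removing $S$ changes the polar factor by at most $6\ell\tau$. Since $\mathbb E\|Z_1^k\|\le2$,
$$\mathbb E\Big[\big\|O_k-\operatorname{polar}\big((E_k+N_k+\nu^k\tilde Z)B_k\big)\big\|\ \Big|\ \mathcal F_k\Big]\le C\ell\nu^0\le\theta^2 .$$
The argument for Theorem 1(a), with $A=I$, now gives (8). Lemma 5 completes the proof. ∎

### C.3 Proof of Theorem 4

Let $h=(\chi-1)/(\chi+1)$. It suffices to choose $B_k$ so that every possible step retains at least a fraction $h$ of the gap between the singular values of $E=X^k-X^\star$.

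Write those singular values as $x+y$ and $x-y$. We may assume $x\ge y>0$. Define
$$T(a)=\begin{pmatrix}a+y&hy\\-hy&a-y\end{pmatrix},\qquad B=\begin{pmatrix}1&-h\\-h&1\end{pmatrix}.$$
The matrix $B$ has condition number $\chi$. The determinant and Frobenius norm of $T(a)$ show that its singular values are $\big|\sqrt{a^2+h^2y^2}\pm y\big|$. For every real $a$, their gap is
$$2\min\big\{\sqrt{a^2+h^2y^2},\ y\big\}\ge2hy.\tag{10}$$

Take $a=\sqrt{x^2-h^2y^2}$. Then $E=UT(a)V^\top$ for some $U$ with orthonormal columns and some orthogonal $V$. Choose $B_k=VBV^\top$. The matrix $T(a)B$ is symmetric, with off-diagonal entries $-ha$. Its trace is $2a>0$ and its determinant is $(x^2-y^2)(1-h^2)$.

If $x>y$, this matrix is positive definite, so $\operatorname{polar}(EB_k)=UV^\top$. A step of radius $t$ produces the error $UT(a-t)V^\top$. The claim follows from (10).

If $x=y$, then $E$ has rank one. Put $c=\sqrt{1-h^2}$. The rows of $T(a)$ are multiples of $v=(1+c,h)^\top$, and $Bv=c(1+c,-h)^\top$. The sine of the angle between $v$ and $Bv$ is $h$. The step preserves the left singular direction and moves the right factor along $Bv$. The new error therefore has rank one and norm at least $h\|E\|$, which is again the claim.

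Iterating this bound, and using that the norm is at least the gap, proves the theorem. ∎
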